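\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\na{\overline{a}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[]{On the Partial Control of Several Non-Differentially Mismeasured Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider a binary treatment whose effect on an outcome is confounded by several unobserved variables with monotone effects, each recorded only through a non-differential proxy. With one binary confounder, adjusting for the proxy is known to remove part of the bias. With two or more, it may add bias. We determine how reliable the proxies must be to exclude this, for any number of confounders. When the treatment mechanism is otherwise unrestricted, we find the exact worst-case ratio of the adjusted to the crude bias. It depends only on the reliability, the largest inverse probability weight, and the amount of interaction in the outcome. When the outcome is otherwise unrestricted, we give a sharp condition that is checked one confounder at a time, and conditions for logistic and probit treatments that need no bound on the weights. We also obtain sharp bounds on the true effect.
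\end{abstract}

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (3,0) (Y) {$Y$};
\node at (0,1.6) (C1) {$C_1$};
\node at (1.5,1.6) {$\cdots$};
\node at (3,1.6) (Cn) {$C_n$};
\node at (-1.5,1.6) (D1) {$D_1$};
\node at (4.5,1.6) (Dn) {$D_n$};
\path[->] (A) edge (Y);
\path[->] (C1) edge (A) (C1) edge (Y) (C1) edge (D1);
\path[->] (Cn) edge (A) (Cn) edge (Y) (Cn) edge (Dn);
\path[<->,dashed] (C1) edge[bend left] (Cn);
\end{tikzpicture}
\caption{Causal graph with unobserved and possibly dependent confounders $C_i$, and observed proxies $D_i$.}\label{fig:graph}
\end{figure}

\section{Introduction}

Consider a binary treatment $A$, an outcome $Y$, and unobserved confounders $C=(C_1,\ldots,C_n)$. Each $C_i$ has an observed proxy $D_i$, which is independent of all the other variables given $C_i$. See Figure \ref{fig:graph}. We say that $D=(D_1,\ldots,D_n)$ achieves \emph{partial control} if the effect measure adjusted for $D$ lies between the crude measure and the true one.

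The case $n=1$ has been studied at length. Partial control was asserted by \citet{Greenland1980}, and proved for a binary confounder with a monotone effect by \citet{OV2012}. \citet{Pena2020} makes the monotonicity assumption testable, and \citet{Pena2021} replaces it with symmetry assumptions; see also \citet{Sjolander2022}. Discrete and continuous confounders are treated by \citet{OV2013}, \citet{Penaetal2021}, \citet{Gabriel2022} and \citet{ZhangLee2024}. \citet{Pena2021} ends by asking for testable conditions, and for an extension to several confounders.

Much less is known for $n>1$, although this is the usual situation in practice. \citet{Fewell2007} study it by simulation. \citet{OV2013} cover it under further assumptions, and \citet{ZhangLee2024} remark that their result carries over to independent confounders that each satisfy their monotonicity conditions. However, monotone effects and monotone measurement of each confounder are not enough. A good proxy of one confounder acts as an instrument with respect to the others, and adjusting for an instrument amplifies the bias that remains \citep{Pearl2010,SteinerKim2016,Ding2017}. Partial control thus depends on whether the bias that each proxy removes outweighs the amplification caused by all the others. To our knowledge, this balance has only been worked out in linear models.

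Here, we work it out for a binary treatment and non-linear outcomes, and obtain reliability thresholds that hold for every $n$. Section \ref{sec:obs} gives the thresholds for binary confounders. Section \ref{sec:true} derives bounds on the true effect. Section \ref{sec:gauss} treats Gaussian confounders. Section \ref{sec:disc} discusses what remains open.

\section{Bounding the Observed Risk Difference}\label{sec:obs}

Let $A$ take values $a$ and $\na$, let $C\in\{0,1\}^n$ with $p(c)>0$ for all $c$, and let each $D_i$ take finitely many values. Write $e(c)=p(a|c)\in(0,1)$, $m_a(c)=E[Y|a,c]$ and $m_{\na}(c)=E[Y|\na,c]$. The true, crude and observed risk differences are
\begin{align*}
RD_{true}&=\textstyle\sum_c \big(m_a(c)-m_{\na}(c)\big)p(c),\\
RD_{crude}&=E[Y|a]-E[Y|\na],\\
RD_{obs}&=\textstyle\sum_d \big(E[Y|a,d]-E[Y|\na,d]\big)p(d).
\end{align*}
We call the model \emph{monotone} if $e$, $m_a$ and $m_{\na}$ are non-decreasing in every $c_i$. If $m_a$ and $m_{\na}$ are non-increasing instead, our results apply to $-Y$. We call the confounders \emph{positively dependent} if $p(c\vee c')p(c\wedge c')\geq p(c)p(c')$ for all $c,c'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Independent confounders are a special case.

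Let $\pi_i=E[C_i]$ and $q_i=E[C_i|D_i]$. The \emph{reliability} of $D_i$ is
\[
\rho_i=\var(q_i)/\var(C_i).
\]
For a binary proxy, this is the squared correlation between $C_i$ and $D_i$. The result that we wish to extend is the following.

\begin{theorem}[Ogburn and VanderWeele, 2012, Result 1]\label{the:OV}
Consider a monotone model with $n=1$ and a binary proxy. Then, whatever the reliability,
\begin{equation}\label{eq:order}
RD_{true}\leq RD_{obs}\leq RD_{crude}.
\end{equation}
\end{theorem}

This fails already for $n=2$. Let $C_1$ and $C_2$ be independent with prevalence $0.5$, let $e(c)=0.1+0.4(c_1+c_2)$, and let $Y=C_1$. Let $D_2=C_2$, and let $D_1$ have sensitivity and specificity $0.6$. Then, $RD_{true}=0$ and $RD_{crude}=0.4$, whereas $RD_{obs}\approx0.46$. The next two subsections show what restores Equation \ref{eq:order}. All proofs are deferred to the supplementary material.

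\subsection{Unrestricted Treatment}

We say that the \emph{weights are bounded by} $\Lambda$ if, for all $d$,
\[
p(a)/p(a|d)\leq\Lambda \quad\text{and}\quad p(\na)/p(\na|d)\leq\Lambda .
\]
These ratios are the usual stabilized inverse probability weights, so the condition can be checked on the observed distribution.

Let $c^{i\leftarrow x}$ denote the vector $c$ with its $i$th coordinate set to $x$, and let $\partial_if(c)=f(c^{i\leftarrow1})-f(c^{i\leftarrow0})$. We measure the interaction in a non-decreasing function $f$ in two ways. It has \emph{heterogeneity} at most $H\geq1$ if $\max_c\partial_if(c)\leq H\min_c\partial_if(c)$ for every $i$. It has \emph{order} at most $k\geq1$ if it is a polynomial of degree at most $k$, i.e. no interaction term involves more than $k$ confounders. Additive functions have $H=k=1$. Finally, let
\[
\lambda_k(\rho)=\sup_g\ \int_\rho^1g(t)\,dt\Big/\int_0^1g(t)\,dt
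\]
where $g$ ranges over the non-zero polynomials of degree less than $k$ that are non-negative on $[0,1]$.

\begin{theorem}\label{the:worst}
Let $0<\rho<1<\Lambda$. Consider a monotone model with any number of confounders, in which $\rho_i\geq\rho$ for all $i$ and the weights are bounded by $\Lambda$. Assume one of the following.
\begin{itemize}
\item[(i)] The confounders are positively dependent, and $m_a$ and $m_{\na}$ have heterogeneity at most $H$. In this case, let $\lambda=\frac{H(1-\rho)}{\rho+H(1-\rho)}$.
\item[(ii)] The confounders are independent, and $m_a$ and $m_{\na}$ have order at most $k$. In this case, let $\lambda=\lambda_k(\rho)$.
\end{itemize}
Then,
\begin{equation}\label{eq:worst}
0\leq RD_{obs}-RD_{true}\leq\Lambda\lambda\,(RD_{crude}-RD_{true}).
\end{equation}
For all $\rho$, $\Lambda$, $H$ and $k$, the factor $\Lambda\lambda$ is the smallest possible. This is so even among the models where $Y$ and the proxies are binary, the pairs $(C_i,D_i)$ are independent and identically distributed, and $A$ has no effect on $Y$.
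\end{theorem}

Partial control is therefore guaranteed in either class of models if and only if $\Lambda\lambda\leq1$. In case (i), this reads
\begin{equation}\label{eq:snr}
\frac{\rho}{1-\rho}\geq H(\Lambda-1).
\end{equation}
In case (ii), $\lambda_1(\rho)=1-\rho$ and $\lambda_2(\rho)=1-\rho^2$. For general $k$, \citet{Lukacs1918} shows that the polynomials above satisfy $\max_{[0,1]}g\leq\lfloor(k+1)^2/4\rfloor\int_0^1g$, with equality attainable at an endpoint. Hence,
\[
\lambda_k(\rho)\leq\lfloor(k+1)^2/4\rfloor(1-\rho)
\]
and the two sides are asymptotically equal as $\rho\to1$. So, the measurement error that can be tolerated is governed by how the confounders interact, and not by how many there are.

Some limit on interaction is needed, because $\lambda\to1$ as $H$ or $k$ grows. Without one, partial control can fail with equally reliable proxies, however close $\rho$ and $\Lambda$ are to 1. The limit may be placed on the treatment instead: The proof shows that Equation \ref{eq:worst} also holds if $e$, rather than $m_a$ and $m_{\na}$, has heterogeneity at most $H$ or order at most $k$.

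As an example, let $C$ be any number of positively dependent gene variants that predispose to two diseases $A$ and $Y$, and let $D$ be the results of an imperfect assay. Suppose that $p(a)=0.5$ and $0.25\leq p(a|d)\leq0.75$, so that $\Lambda=2$. Suppose also that the excess risk of $Y$ due to each variant varies at most twofold with the other variants, so that $H=2$. Then, a reliability of $2/3$ guarantees partial control.

\subsection{Unrestricted Outcome}

We now ask nothing of the outcome beyond monotonicity, and we drop the bound on the weights. Suppose that the risk ratio of $C_i$ for the treatment satisfies
\[
1\leq r_i\leq e(c^{i\leftarrow1})/e(c^{i\leftarrow0})\leq s_i\quad\text{for all }c.
\]
Let $\tau_r(x)=rx/(1+(r-1)x)$, which multiplies the odds of $x$ by $r$. Consider the condition
\begin{equation}\label{eq:local}
E[\tau_{s_i}(q_i)]\leq\tau_{r_i}(\pi_i).
\end{equation}
Its \emph{mirror image} is the same condition for the model in which $a$ and $\na$ are exchanged and $C$ is replaced by $1-C$.

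\begin{theorem}\label{the:local}
Consider a monotone model with independent confounders. If Equation \ref{eq:local} and its mirror image hold for every $i$, then Equation \ref{eq:order} holds.

Conversely, take any pair $(C_1,D_1)$ and any $1\leq r_1\leq s_1$ that violate Equation \ref{eq:local}. Then, by adding one independent and perfectly measured confounder, one obtains a monotone model in which the risk ratio of $C_1$ lies in $[r_1,s_1]$ and $RD_{obs}>RD_{crude}\geq RD_{true}$. Likewise for the mirror image.
\end{theorem}

A perfect proxy always satisfies Equation \ref{eq:local}. More generally, since $\tau_r(x)-x=(r-1)x(1-x)/(1+(r-1)x)$, it suffices that $(1-\rho_i)(s_i-1)\leq1-1/r_i$. If $r_i=s_i$, then every proxy satisfies it by Jensen's inequality. One can always take $r_1=s_1$ when $n=1$, which gives Theorem \ref{the:OV}.

In a logistic model with many confounders, the propensity comes close to 0 or 1 in some strata, and the last two theorems then demand nearly perfect proxies. The next theorem shows that much less is needed. Let $\sigma(x)=1/(1+\exp(-x))$.

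\begin{theorem}\label{the:logistic}
Consider a monotone model with independent confounders and $e(c)=\sigma(\alpha+\sum_i\theta_ic_i)$. Let $\omega=\max_i\exp(\theta_i)$ and $\Theta=\sum_i\theta_i^2$. If $\Theta<16$ and
\begin{equation}\label{eq:logistic}
\min_i\rho_i\geq\frac{\omega^3}{16-\Theta}\sum_j\rho_j\theta_j^2
\end{equation}
then Equation \ref{eq:order} holds. The statement becomes false if the right-hand side of Equation \ref{eq:logistic} is multiplied by any constant smaller than 1.
\end{theorem}

Note that the intercept and the prevalences are arbitrary. If the proxies are equally reliable, it suffices that $\Theta\leq16/(1+\omega^3)$, however poor they are. This covers 22 confounders with odds ratio $1.5$, or 176 confounders with odds ratio $1.2$. In the latter case, the odds of treatment vary across strata by a factor above $10^{13}$.

Under the symmetry considered by \citet{Pena2021}, a confounder may also act in opposite directions among the treated and the untreated.

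\begin{corollary}\label{cor:sym}
Let the proxies be binary, and let $p(A,C,D)$ be invariant under flipping all these variables at once. Then, the three risk differences are unchanged when $(m_a,m_{\na})$ is replaced by $(M,0)$, where $M(c)=m_a(c)-m_{\na}(1-c)$. Hence, the assumptions on the outcome in Theorems \ref{the:worst}--\ref{the:logistic} need only hold for $M$.
\end{corollary}

When $n=1$, either $M$ or $-M$ is non-decreasing, and we recover Theorems 2 and 3 of \citet{Pena2021}.

\section{Bounding the True Risk Difference}\label{sec:true}

Equation \ref{eq:order} bounds $RD_{true}$ on one side only. Rearranging Equation \ref{eq:worst} bounds it on both.

\begin{corollary}\label{cor:two}
Under the assumptions of Theorem \ref{the:worst}, let $\Lambda\lambda<1$. Then,
\[
RD_{obs}-\frac{\Lambda\lambda}{1-\Lambda\lambda}(RD_{crude}-RD_{obs})\leq RD_{true}\leq RD_{obs}
\]
and the coefficient $\Lambda\lambda/(1-\Lambda\lambda)$ is the smallest possible.
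\end{corollary}

In the gene example, let $\rho=0.9$, so that $\Lambda\lambda=4/11$. If $RD_{crude}=0.20$ and $RD_{obs}=0.13$, then $0.09\leq RD_{true}\leq0.13$.

If nothing is known about the reliabilities, then partial control can still be achieved by changing the adjustment. Order the values of each $D_i$ so that $q_i$ is non-decreasing, and let
\[
\mu_a(d)=\min_{d'\geq d}E[Y|a,d'],\qquad \mu_{\na}(d)=\max_{d'\leq d}E[Y|\na,d'],
\]
and $RD_{env}=\sum_d(\mu_a(d)-\mu_{\na}(d))p(d)$. These envelopes are those of \citet{ManskiPepper2000} for a monotone instrument under monotone treatment selection. What we add is that $RD_{env}$ is never worse than $RD_{crude}$ in our model, and that the latent structure does not allow a better bound.

\begin{theorem}\label{the:env}
Consider a monotone model with positively dependent confounders. Then,
\[
RD_{true}\leq RD_{env}\leq\min(RD_{obs},RD_{crude}).
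\]
If the proxies are binary and $p(a|d)$ is strictly increasing in every $d_i$, then $RD_{true}=RD_{env}$ in some such model with the same $p(A,D)$ and $E[Y|A,D]$. This model has a real-valued outcome, and further confounders whose proxies are constant.
\end{theorem}

\section{Gaussian Path Diagrams}\label{sec:gauss}

Now, let $C$ be a centered non-singular Gaussian vector whose precision matrix has no positive off-diagonal entry. This is what positive dependence means for a Gaussian density. Let $D_i=C_i+\epsilon_i$ with independent Gaussian errors of positive variance, so that $\rho_i=\var(C_i)/\var(D_i)$. Let $U=\sum_i\theta_iC_i$, where the $\theta_i\geq0$ are not all zero, and let
\[
p(a|C)=G(\alpha+U)
\]
for a non-decreasing link $G$ with values in $(0,1)$. Let $L\in(0,\infty]$ be such that $(\ln G)''\geq-L$ and $(\ln(1-G))''\geq-L$. One can take $L=1$ for the probit link, $L=1/4$ for the logistic link, and $L=\infty$ for any link, smooth or not. Define
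\[
R^2=\frac{\var(E[U|D])}{\var(U)+1/L}.
\]

\begin{theorem}\label{the:gauss}
If $\rho_i\geq R^2$ for all $i$, then Equation \ref{eq:order} holds for all non-decreasing $m_a$ and $m_{\na}$ for which the expectations exist.

Conversely, let the link be probit with $L=1$, let the confounders be independent, and let $\rho_i<R^2$ for some $i$ with $\theta_i>0$. Then, $RD_{obs}>RD_{crude}>RD_{true}$ for $Y=C_i$ and all sufficiently negative $\alpha$.
\end{theorem}

For the probit link, $R^2$ is determined by the observed distribution. With $\Phi$ the standard normal distribution function, the condition is
\begin{equation}\label{eq:probit}
\frac{\rho_i}{1-\rho_i}\geq\var\big(\Phi^{-1}(p(a|D))\big).
\end{equation}
For independent confounders with equally reliable proxies, the condition holds with $L=\infty$. So, partial control is then guaranteed for every link and every strength of confounding.

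\section{Discussion}\label{sec:disc}

With one binary confounder, monotonicity alone makes it safe to adjust for a proxy. With several, the worst proxy must also be reliable enough, relative to how strongly the treatment is predicted. We have found the exact threshold in several classes of models. In Equations \ref{eq:snr} and \ref{eq:probit}, the strength of the prediction is read off the observed propensity score. Monotonicity, a lower bound on the reliabilities, and the class of models must still come from validation studies or substantive knowledge.

Two questions remain open. We do not know whether case (ii) of Theorem \ref{the:worst} extends to positively dependent confounders. And Theorem \ref{the:logistic} is only shown to be sharp for small coefficients, and says nothing when $\Theta\geq16$. Theorem \ref{the:gauss} suggests that this restriction can be relaxed when each coefficient is small.

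\section*{Supplementary Material: Proofs}

A density satisfying $p(x\vee x')p(x\wedge x')\geq p(x)p(x')$ is called MTP$_2$. We use the following facts \citep{FKG1971,KarlinRinott1980}. Products, marginals and conditionals of MTP$_2$ densities are MTP$_2$. Under such a density, two non-decreasing functions have non-negative covariance (the FKG inequality), and the conditional expectation of a non-decreasing function given some coordinates is non-decreasing in them.

Order the values of $D_i$ so that $q_i$ is non-decreasing. Then, each $p(d_i|c_i)$ is MTP$_2$. So is $p(c,d)$ when the confounders are positively dependent, in both the binary and the Gaussian setting. For functions $f$ and $g$ of $C$, let
\[
W(f,g)=E[\cov(f,g|D)],\qquad B(f,g)=\cov(E[f|D],E[g|D])
\]
so that $\cov(f,g)=W(f,g)+B(f,g)$.

\begin{lemma}\label{lem:cov}
Let the confounders be positively dependent, and let $f$ and $g$ be non-decreasing. Then, $\cov(f,g|D)\geq0$ and $B(f,g)\geq0$. Moreover,
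\[
B(f,C_i)\geq\rho_i\cov(f,C_i)\quad\text{and}\quad W(f,C_i)\leq(1-\rho_i)\cov(f,C_i).
\]
\end{lemma}

\begin{proof}
The first two claims are the FKG inequality for $p(C|d)$ and for $p(D)$. The law of total covariance and the FKG inequality for $p(D|d_i)$ give
\[
B(f,C_i)\geq\cov(E[f|D_i],q_i)=\cov(f,q_i)=\cov(f,E[q_i|C_i]).
\]
In both settings, $E[q_i|C_i]$ is affine in $C_i$. Its slope is $\cov(q_i,C_i)/\var(C_i)=\rho_i$. This proves the third claim, which is equivalent to the fourth.
\end{proof}

Since $D$ is independent of $(A,Y)$ given $C$, we have $E[Y|a,D]=E[e\,m_a|D]/E[e|D]$, and similarly for $\na$. That is,
\begin{equation}\label{eq:arms}
\begin{aligned}
E[Y|a,D]&=E[m_a|D]+\cov(e,m_a|D)/p(a|D),\\
E[Y|\na,D]&=E[m_{\na}|D]-\cov(e,m_{\na}|D)/p(\na|D).
\end{aligned}
\end{equation}
The same holds without conditioning on $D$. Therefore,
\begin{align}
RD_{obs}-RD_{true}&=E\Big[\frac{\cov(e,m_a|D)}{p(a|D)}+\frac{\cov(e,m_{\na}|D)}{p(\na|D)}\Big],\label{eq:bobs}\\
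RD_{crude}-RD_{true}&=\frac{\cov(e,m_a)}{p(a)}+\frac{\cov(e,m_{\na})}{p(\na)}.\label{eq:bcrude}
\end{align}
Both biases are non-negative in a monotone model with positively dependent confounders. This is the argument of \citet{VanderWeele2008}. So, only the second inequality in Equation \ref{eq:order} needs proof below.

\begin{proof}[Proof of Theorem \ref{the:worst}]
By Equations \ref{eq:bobs} and \ref{eq:bcrude} and the bound on the weights, Equation \ref{eq:worst} follows if $W(e,m)\leq\lambda\cov(e,m)$ for $m=m_a$ and $m=m_{\na}$. The arguments for this only use that $e$ is non-decreasing, so the roles of $e$ and $m$ can be exchanged.

In case (i), let $\ell(c)=\sum_i\gamma_ic_i$ with $\gamma_i=\min_c\partial_im(c)$. Both $m-\ell$ and $H\ell-m$ are non-decreasing. Lemma \ref{lem:cov} gives
\begin{align*}
W(e,m)&\leq H\,W(e,\ell)\leq H(1-\rho)\cov(e,\ell),\\
B(e,m)&\geq B(e,\ell)\geq\rho\cov(e,\ell).
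\end{align*}
Hence, $\rho W(e,m)\leq H(1-\rho)B(e,m)$, which is the required inequality.

In case (ii), we use the noise stability expansion \citep[Chapter 8]{ODonnell2014}. Let $\chi_i$ be $C_i$ standardized, and let $\hat e_I$ and $\hat m_I$ be the coefficients of $e$ and $m$ in the orthonormal basis $\chi_I=\prod_{i\in I}\chi_i$. For $t\in[0,1]^n$, let
\[
\Psi(t)=\sum_{I\neq\emptyset}\hat e_I\hat m_I\prod_{i\in I}t_i .
\]
The variables $E[\chi_I|D]=\prod_{i\in I}E[\chi_i|D_i]$ are orthogonal, with second moments $\prod_{i\in I}\rho_i$. Thus, $B(e,m)=\Psi(\rho_1,\ldots,\rho_n)$, while $\cov(e,m)=\Psi(1,\ldots,1)$. Obtain $C'$ from $C$ by independently keeping each $C_j$ with probability $t_j$, and redrawing it otherwise. Expanding $\partial_ie$ and $\partial_im$ in the same basis gives
\[
\partial\Psi/\partial t_i=\var(C_i)\,E[\partial_ie(C)\,\partial_im(C')]\geq0 .
\]
So, $g(x)=\frac{d}{dx}\Psi(x,\ldots,x)$ is non-negative on $[0,1]$. Its degree is less than $k$, because $\hat m_I=0$ for $|I|>k$. Then,
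\[
W(e,m)\leq\Psi(1,\ldots,1)-\Psi(\rho,\ldots,\rho)=\int_\rho^1g\leq\lambda_k(\rho)\cov(e,m).
\]

We now prove that the factor cannot be lowered. In case (i), let $g=1$ on $[0,\rho]$ and $g=H$ on $(\rho,1]$. In case (ii), let $g$ be any polynomial admitted in the definition of $\lambda_k$. Let $\Gamma(x)=\int_0^xg/\int_0^1g$. It suffices to build models whose ratio of biases has lower limit at least $\Lambda(1-\Gamma(\rho))$.

Let the confounders be independent with common prevalence $\pi$. Give them a common binary proxy mechanism of reliability $\rho$, which exists by continuity. Split them into two blocks $X$ and $Z$ of sizes $n_X$ and $n_Z$, with averages $\bar X$ and $\bar Z$. Let $u$, $v$ and $w$ be the indicators of the events $\bar Z=0$, $\bar X=1$ and $\bar Z\geq(1-\rho/2)\pi$, respectively. For $0<\delta<1-1/\Lambda$, let $Y$ be binary with $m_a=m_{\na}=m=\Gamma(\bar X)$, and let
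\[
e=\delta\big[\,1/\Lambda+\delta+(1-1/\Lambda-\delta)w-\delta u(1-v)\big].
\]
The model is monotone, and $m$ has heterogeneity at most $H$ or order at most $k$, respectively. The weights are bounded by $\Lambda$, because $\delta/\Lambda\leq e\leq\delta$ and $1/(1-\delta)<\Lambda$.

The blocks are independent, also given $D$. Hence,
\[
\cov(e,m|D)=\delta^2E[u|D]\cov(v,m|D),\qquad \cov(e,m)=\delta^2E[u]\cov(v,m).
\]
Moreover, $p(a|D)\leq\delta(1/\Lambda+\delta+E[w|D])$, and this bound involves only the proxies of $Z$. Equations \ref{eq:bobs} and \ref{eq:bcrude} and Jensen's inequality then give
\begin{equation}\label{eq:lower}
\frac{RD_{obs}-RD_{true}}{RD_{crude}-RD_{true}}\geq\frac{p(a)p(\na)}{\delta\big(1/\Lambda+\delta+E[E[w|D]\,|\,u=1]\big)}\cdot\frac{W(v,m)}{\cov(v,m)} .
\end{equation}
Draw $(X',Z')$ from $p(C|D)$, independently of $C$ given $D$. Given $u=1$, the coordinates of $Z'$ are independent with mean $E[q_i|C_i=0]=(1-\rho)\pi$. By the law of large numbers, $E[E[w|D]\,|\,u=1]\to0$ and $p(a)\to\delta$ as $n_Z\to\infty$. So, the first factor in Equation \ref{eq:lower} tends to $(1-\delta)/(1/\Lambda+\delta)$. Given $v=1$, the coordinates of $X'$ are independent with mean $\pi+\rho(1-\pi)$. So, as $n_X\to\infty$,
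\[
\frac{W(v,m)}{\cov(v,m)}=\frac{1-E[\Gamma(\bar X')|v=1]}{1-E[\Gamma(\bar X)]}\longrightarrow\frac{1-\Gamma(\pi+\rho(1-\pi))}{1-\Gamma(\pi)} .
\]
Letting $\delta\to0$ and $\pi\to0$ completes the proof.
\end{proof}

The next two proofs share some notation. For $\nu\in[0,1]^n$, let $E_\nu$ denote expectation when the $C_i$ are independent with means $\nu_i$. Let $m=m_a$ and
\[
F(\nu)=E_\nu[e\,m]/E_\nu[e].
\]
With independent confounders, $E[Y|a]=F(\pi)$ and $E[Y|a,D]=F(q)$, where the coordinates of $q$ are independent. In both proofs we show that
\begin{equation}\label{eq:goal}
E[F(q)]\leq F(\pi).
\end{equation}
Applying this to the mirror image model with outcome $-Y$ gives $E[E[Y|\na,D]]\geq E[Y|\na]$. Together, the two inequalities give $RD_{obs}\leq RD_{crude}$.

\begin{proof}[Proof of Theorem \ref{the:local}]
Write $\tau_s(\nu)=(\tau_{s_i}(\nu_i))_i$. Reweighting the product law with means $\nu$ by $\prod_is_i^{c_i}$ gives the product law with means $\tau_s(\nu)$. The function $f(c)=e(c)/\prod_is_i^{c_i}$ is non-increasing. So, by the FKG inequality,
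\[
F(\nu)=E_{\tau_s(\nu)}[fm]/E_{\tau_s(\nu)}[f]\leq E_{\tau_s(\nu)}[m].
\]
In the same way, $F(\nu)\geq E_{\tau_r(\nu)}[m]$. Now, $E_\nu[m]$ is affine and non-decreasing in each $\nu_i$, and the $q_i$ are independent. Hence,
\[
E[F(q)]\leq E_{E[\tau_s(q)]}[m]\leq E_{\tau_r(\pi)}[m]\leq F(\pi).
\]

For the converse, let $C_2=D_2$ have prevalence $\delta$, and let $Y=C_1$. Let $e(c_1,1)=\delta r_1^{c_1}$ and $e(c_1,0)=\delta^3s_1^{c_1}$. The model is monotone for small $\delta$, and $RD_{true}=0$. As $\delta\to0$, we have $p(C_2=1)\to0$, $p(C_2=1|a)\to1$ and $e\to0$. Therefore, $RD_{obs}\to E[\tau_{s_1}(q_1)]-\pi_1$ and $RD_{crude}\to\tau_{r_1}(\pi_1)-\pi_1$. The first limit is the larger by assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:logistic}]
The mirror image model is logistic with the same $\theta_i$ and $\rho_i$, so it suffices to prove Equation \ref{eq:goal}. We reveal the proxies gradually, and show that the adjusted mean never increases.

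\emph{Step 1: A covariance inequality among the treated.} Fix $\nu$, and let $Q_\nu$ be the product law with means $\nu$, reweighted by $e$. Write $e_i^x=e(c^{i\leftarrow x})$. Under $Q_\nu$, the probability that $C_i=1$ given the other confounders is
\[
p_i=\frac{\nu_ie_i^1}{\nu_ie_i^1+(1-\nu_i)e_i^0}.
\]
Let $J_i(\nu)=E_{Q_\nu}[p_i(1-p_i)\partial_im]\geq0$. We claim that
\begin{equation}\label{eq:step1}
\cov_{Q_\nu}(m,C_j)\geq J_j-\frac{\theta_j}{16-\Theta}\sum_i\theta_iJ_i .
\end{equation}
We use Dobrushin's contraction method, in the spirit of \citet{Follmer1982}. Since $|(\ln\sigma)''|\leq1/4$, flipping $c_i$ changes the log odds of $p_j$ by at most $\theta_i\theta_j/4$. Since $\sigma'\leq1/4$, it follows that $|\partial_ip_j|\leq\theta_i\theta_j/16$. This is trivially true also when $\nu_j\in\{0,1\}$.

Let $P_jf(c)=p_jf(c^{j\leftarrow1})+(1-p_j)f(c^{j\leftarrow0})$ and $P=\frac1n\sum_jP_j$. Suppose that $|\partial_if|\leq\kappa\theta_i$ for all $i$. Then, $\partial_iP_if=0$, and $|\partial_iP_jf|\leq\kappa\theta_i+\kappa\theta_i\theta_j^2/16$ for $j\neq i$. Thus,
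\[
|\partial_iPf|\leq\kappa\theta_i\Big(1-\frac{1-\Theta/16}{n}\Big).
\]
Moreover, $\cov_{Q_\nu}(m,f-P_if)=E_{Q_\nu}[p_i(1-p_i)\,\partial_im\,\partial_if]$, so that
\[
|\cov_{Q_\nu}(m,f-Pf)|\leq\frac{\kappa}{n}\sum_i\theta_iJ_i.
\]
Apply this to $f,Pf,P^2f,\ldots$, whose oscillations tend to zero, and sum the geometric series. We get
\[
|\cov_{Q_\nu}(m,f)|\leq\frac{\kappa}{1-\Theta/16}\sum_i\theta_iJ_i .
\]
Take $f=p_j$ and $\kappa=\theta_j/16$. Since $\cov_{Q_\nu}(m,C_j-p_j)=J_j$, Equation \ref{eq:step1} follows.

\emph{Step 2: Revealing one proxy.} Fix $\nu$ with $\nu_j=\pi_j$, and let $r=r_j(\nu)=E_\nu[e_j^1]/E_\nu[e_j^0]\geq1$. Let $\Delta=F(\nu^{j\leftarrow1})-F(\nu^{j\leftarrow0})$ and $z=1+(r-1)\pi_j$. Conditioning on $C_j$ gives
\[
F(\nu^{j\leftarrow x})=F(\nu^{j\leftarrow0})+\tau_r(x)\Delta,\qquad \cov_{Q_\nu}(m,C_j)=\frac{r\pi_j(1-\pi_j)}{z^2}\Delta .
\]
A direct calculation gives
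\[
\tau_r(\pi_j)+\tau_r'(\pi_j)(x-\pi_j)-\tau_r(x)=\frac{r(r-1)(x-\pi_j)^2}{z^2(1+(r-1)x)} .
\]
Set $x=q_j$ and take expectations. Then,
\[
F(\nu)-E[F(\nu^{j\leftarrow q_j})]=h_j(\nu)\cov_{Q_\nu}(m,C_j)
\]
where $h_j=\frac{r-1}{\pi_j(1-\pi_j)}E\big[\frac{(q_j-\pi_j)^2}{1+(r-1)q_j}\big]$. In particular,
\begin{equation}\label{eq:h}
\rho_j\big(1-1/r_j(\nu)\big)\leq h_j(\nu)\leq\rho_j\big(r_j(\nu)-1\big).
\end{equation}

\emph{Step 3: Revealing all the proxies.} For $t\in[0,1]$, let $\nu$ now be random. Independently for each $i$, let $\nu_i=q_i$ with probability $t$, and $\nu_i=\pi_i$ otherwise. Note that $E[\nu_i]=\pi_i$. The polynomial $\varphi(t)=E[F(\nu)]$ satisfies $\varphi(0)=F(\pi)$, $\varphi(1)=E[F(q)]$ and
\[
-\varphi'(t)=\sum_jE\big[F(\nu^{j\leftarrow\pi_j})-F(\nu^{j\leftarrow q_j})\big].
\]
Let $K_{ji}=E[h_j(\nu^{j\leftarrow\pi_j})J_i(\nu^{j\leftarrow\pi_j})]$. Steps 1 and 2 give
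\begin{equation}\label{eq:deriv}
-\varphi'(t)\geq\sum_i\Big(K_{ii}-\frac{\theta_i}{16-\Theta}\sum_j\theta_jK_{ji}\Big).
\end{equation}
In Step 4 we show that
\begin{equation}\label{eq:K}
\rho_i\theta_iK_{ji}\leq\omega^3\rho_j\theta_jK_{ii}.
\end{equation}
If all $\rho_i>0$, then Equations \ref{eq:logistic} and \ref{eq:K} make every summand in Equation \ref{eq:deriv} non-negative. If some $\rho_i=0$, then Equation \ref{eq:logistic} forces $\rho_j\theta_j=0$, and thus $h_j=0$, for all $j$. In both cases $\varphi'\leq0$, and Equation \ref{eq:goal} follows.

\emph{Step 4: Proof of Equation \ref{eq:K}.} The case $j=i$ is trivial. Let $j\neq i$, and condition on $\nu_l$ for all $l\neq i,j$. Let $V=\alpha+\sum_{l\neq i,j}\theta_lC_l$, where these $C_l$ are independent with means $\nu_l$. Let $E^x$ denote expectation under the law of $V$ reweighted by $\sigma(V+x)$. Since $\sigma$ is log-concave, $\sigma(V+x')/\sigma(V+x)$ is non-increasing in $V$ for $x'\geq x$. So, $E^x[f(V)]$ is non-decreasing in $x$ whenever $f$ is non-increasing. Let $\eta=E^{\theta_i}[\sigma(-V-\theta_j)]$, and note that
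\begin{align*}
\sigma(y+\theta)-\sigma(y)&=(\exp(\theta)-1)\,\sigma(y)\,\sigma(-y-\theta)\\
&=(1-\exp(-\theta))\,\sigma(y+\theta)\,\sigma(-y).
\end{align*}
By the first identity, $r_j(\nu)-1$ is $\exp(\theta_j)-1$ times a weighted average of $E^x[\sigma(-V-x-\theta_j)]$ over $x\in\{0,\theta_i\}$. Both of these terms are at most $\eta$. By the second identity, $1-1/r_i(\nu)$ is $1-\exp(-\theta_i)$ times a weighted average of $E^{\theta_i+x}[\sigma(-V-x)]$ over $x\in\{0,\theta_j\}$. Both of these terms are at least $\eta$. By Equation \ref{eq:h},
\[
h_j\leq\rho_j(\exp(\theta_j)-1)\eta\quad\text{and}\quad h_i\geq\rho_i(1-\exp(-\theta_i))\eta .
\]

Next, $J_i(\nu)=N(\nu_i,\nu_j)/E_\nu[e]$, where
\[
N(\nu_i,\nu_j)=E_\nu\Big[\frac{\nu_ie_i^1\,(1-\nu_i)e_i^0}{\nu_ie_i^1+(1-\nu_i)e_i^0}\,\partial_im\Big].
\]
The integrand does not involve $C_i$. The function $N$ is affine in $\nu_j$. It is concave in $\nu_i$, because $xy/(x+y)$ is concave and $\partial_im\geq0$. Also, $\zeta\leq E_\nu[e]\leq\omega^2\zeta$ with $\zeta=E[\sigma(V)]$. Let $\xi=\eta N(\pi_i,\pi_j)/\zeta$. Averaging over $\nu_i$ in $K_{ji}$ and over $\nu_j$ in $K_{ii}$, and then over the other coordinates, we obtain
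\[
K_{ji}\leq\rho_j(\exp(\theta_j)-1)E[\xi],\qquad K_{ii}\geq\omega^{-2}\rho_i(1-\exp(-\theta_i))E[\xi].
\]
The functions $(\exp(x)-1)/x$ and $x/(1-\exp(-x))$ are increasing, and their product is $\exp(x)$. Hence, $\theta_i(\exp(\theta_j)-1)\leq\omega\theta_j(1-\exp(-\theta_i))$, and Equation \ref{eq:K} follows.

\emph{Step 5: Sharpness.} Let $n=2$, $\pi_1=\pi_2=0.5$, $\theta_1=\theta_2=-\alpha=\theta$ and $Y=C_1$. Then, $e(c)=0.5+b(c_1+c_2-1)$ with $b=\sigma(\theta)-0.5\sim\theta/4$ as $\theta\to0$. Let $D_2=C_2$, and let $D_1$ be binary with equal sensitivity and specificity, so that $\var(C_1|D)=(1-\rho_1)/4$. By Equations \ref{eq:bobs} and \ref{eq:bcrude}, the ratio of the biases is
\[
(1-\rho_1)\,E\Big[\frac{1}{1-(2p(a|D)-1)^2}\Big]\geq(1-\rho_1)(1+b^2).
\]
Take $\rho_1=\kappa\theta^2/16$ with any $0<\kappa<1$. The ratio then exceeds 1 for small $\theta$, while the right-hand side of Equation \ref{eq:logistic} is $(1+o(1))\theta^2/16$.
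\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
By the invariance, $p(c|\na,d)=p(1-c|a,1-d)$ and $p(d)=p(1-d)$. Hence, $RD_{obs}=E[E[M|a,D]]$. In the same way, $RD_{crude}=E[M|a]$ and $RD_{true}=E[M]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:env}]
For $d'\geq d$, the MTP$_2$ property and Equation \ref{eq:arms} give $E[m_a|d]\leq E[m_a|d']\leq E[Y|a,d']$. Hence,
\[
E[m_a|d]\leq\mu_a(d)\leq E[Y|a,d]
\]
and the reverse inequalities hold for $\na$. Thus, $RD_{true}\leq RD_{env}\leq RD_{obs}$. The functions $\mu_a(d)$, $\mu_{\na}(d)$ and $p(a|d)$ are non-decreasing. So, the FKG inequality for $p(D)$ gives
\[
E[\mu_a]\leq E[\mu_a|a]\leq E[Y|a],\qquad E[\mu_{\na}]\geq E[\mu_{\na}|\na]\geq E[Y|\na].
\]
Thus, $RD_{env}\leq RD_{crude}$.

For the last claim, build a new model whose confounders are $D$ itself, perfectly measured, and one fair sign $Z_d\in\{-1,1\}$ for each value $d$. The signs are independent of each other and of $D$, and have constant proxies. These confounders are positively dependent. Let
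\begin{align*}
e&=p(a|D)+\delta Z_D,\\
m_a&=\mu_a(D)+\delta^{-1}\textstyle\sum_d p(a|d)\big(E[Y|a,d]-\mu_a(d)\big)Z_d,\\
m_{\na}&=\mu_{\na}(D)+\delta^{-1}\textstyle\sum_d p(\na|d)\big(\mu_{\na}(d)-E[Y|\na,d]\big)Z_d
\end{align*}
where the right-hand sides use the original observed distribution. For small $\delta>0$, the function $e$ takes values in $(0,1)$ and is non-decreasing, because $p(a|d)$ is strictly increasing. So, the new model is monotone. It reproduces $p(A,D)$ and, by Equation \ref{eq:arms}, it reproduces $E[Y|A,D]$. Its true risk difference is $RD_{env}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:gauss}]
Let $S=E[U|D]$ and $v=\var(U|D)$. Then, $U-S$ is Gaussian with variance $v$ and independent of $D$. Hence, $p(a|D)$ is a non-decreasing function of $S$. Since $E[E[Y|a,D]]=E[e\,m_a/p(a|D)]$, and likewise for $\na$, adjusting for $D$ is the same as adjusting for $S$. Two non-decreasing functions of $S$ have non-negative covariance. It therefore suffices to show that $E[Y|a,S=s]$ and $E[Y|\na,S=s]$ are non-decreasing in $s$.

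Let $\kappa=1/(1+Lv)$ and $T=U-\kappa S$. Given $A=a$ and $S=s$, the density of $T$ at $t$ is proportional to
\[
\exp\Big(-\frac{(t-(1-\kappa)s)^2}{2v}\Big)\,G(\alpha+t+\kappa s).
\]
For finite $L$, the mixed derivative of its logarithm in $s$ and $t$ is at least $(1-\kappa)/v-\kappa L=0$. For $L=\infty$, we have $\kappa=0$, and the second factor does not involve $s$. In both cases the family has a monotone likelihood ratio, so $T$ is stochastically non-decreasing in $s$. The same holds given $A=\na$, with $1-G$ in place of $G$.

Regress $C_i$ on the independent variables $S$ and $U-S=T-(1-\kappa)S$. Their covariances with $C_i$ are $B(U,C_i)$ and $W(U,C_i)$, and $(1-\kappa)/v=1/(v+1/L)$. So,
\[
C_i=\Big(\frac{B(U,C_i)}{\var(S)}-\frac{W(U,C_i)}{v+1/L}\Big)S+\frac{W(U,C_i)}{v}\,T+\xi_i
\]
where the vector of residuals $\xi$ is independent of $(S,U,A)$. By Lemma \ref{lem:cov}, the coefficient of $T$ is non-negative, and that of $S$ is at least
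\[
\Big(\frac{\rho_i}{\var(S)}-\frac{1-\rho_i}{v+1/L}\Big)\cov(U,C_i).
\]
This is non-negative, because $\rho_i\geq R^2=\var(S)/(\var(S)+v+1/L)$. Consequently, within each treatment group, the vector $C$ is stochastically non-decreasing in $s$. This proves the first claim.

For the converse, let $\phi=\Phi'$, $v_1=v+1$ and $v_0=\var(U)+1$. Then, $p(a|D)=\Phi((\alpha+S)/\sqrt{v_1})$, which also yields Equation \ref{eq:probit}. Gaussian integration by parts gives
\[
\cov(e,C_i|D)=\theta_i(1-\rho_i)\var(C_i)\,\phi\big((\alpha+S)/\sqrt{v_1}\big)/\sqrt{v_1}
\]
and $\cov(e,C_i)=\theta_i\var(C_i)\phi(\alpha/\sqrt{v_0})/\sqrt{v_0}>0$. Let $\psi=\phi/(\Phi(1-\Phi))$. The standard bounds on the Mills ratio show that $\psi(x)-|x|$ is bounded. By Equations \ref{eq:bobs} and \ref{eq:bcrude}, the ratio of the biases is
\[
(1-\rho_i)\frac{E[\psi((\alpha+S)/\sqrt{v_1})]/\sqrt{v_1}}{\psi(\alpha/\sqrt{v_0})/\sqrt{v_0}} .
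\]
As $\alpha\to-\infty$, this tends to $(1-\rho_i)v_0/v_1=(1-\rho_i)/(1-R^2)>1$.
\end{proof}

\end{document}
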